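\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Power laws for the robustness radius in Kantorovich's theorem on Newton's method in Riemannian manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider Kantorovich's theorem for a vector field on a complete Riemannian manifold, with affine invariant Lipschitz constant $L$, first Newton step of length at most $\beta$, and $\eps=1-2\beta L$. Convergence is known to persist when the starting point is moved by less than $\eps/(4L)$. This paper bounds how far that radius can be enlarged. An example shows that, in each dimension $n\ge4$, no radius larger than $C\eps^{\alpha}/L$ is valid on all manifolds, where $\alpha=\log_4(5/3)=0.368\ldots$. In particular, no positive radius is valid for $\eps=0$. The derivative in the example is globally Lipschitz and nonsingular, yet Newton's method falls into cycles from open sets of starting points. Conversely, a radius $c\,\eps^{\alpha_0}/L$, with an absolute exponent $\alpha_0<1/2$, is valid in every dimension with no assumption on curvature. The power decay is caused by curvature, since in Euclidean spaces a radius of order $1/(L\log(2/\eps))$ is valid.
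\end{abstract}

\section{Introduction}
Many nonlinear equations and constrained optimization problems amount to finding a zero of a vector field on a Riemannian manifold. Newton's method extends to this setting by following geodesics; see \cite{Adler,Smith}, and \cite{WS} for a recent treatment. In computations the starting point is only known approximately, so it matters whether a convergence certificate obtained at one point also covers its neighbors.

Ferreira and Svaiter \cite{FS02} proved that Kantorovich's theorem holds on complete manifolds with the same constants as in Banach spaces, whatever the curvature. Alvarez, Bolte and Munier \cite{ABM} and Li and Wang \cite{LW} replaced the Lipschitz condition by affine invariant majorant conditions. Bittencourt and Ferreira \cite{BF} then obtained a robust version, extending the Banach space result of \cite{FS12}. If a majorant function $f$ at $p_0$ has $\Gamma=\sup(-f)>0$, then the method converges from every point at distance less than $\Gamma/2$ from $p_0$. For $f(t)=Lt^2/2-t+\beta$ this radius is $\eps/(4L)$, where $\eps=1-2\beta L$. For balls centered at the zero, see Rall \cite{Rall}, Traub and Wo\'zniakowski \cite{TW} and, on manifolds, Dedieu, Priouret and Malajovich \cite{DPM}. Balls around auxiliary points in Banach spaces are studied in \cite{EH}. We know of no published improvement of the order $\eps$ on manifolds, nor of an example showing that the radius has to tend to zero with $\eps$.

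Here we show, for the quadratic majorant, that the best radius does tend to zero in dimension at least four, and that it lies between two powers of $\eps$, both with exponent below $1/2$. The obstruction appears as the iterates approach a nearly singular zero. In Euclidean space, under regularity assumptions, Newton's method has starlike domains of convergence at singular zeros; see Griewank \cite{Gr}. We find that along the geodesics of the Grushin plane, which is the classical brachistochrone metric, each step divides the residual by about $4$ but multiplies its angle with the axis by about $5/3$. We realize this behavior by a Killing field on a smooth complete four-manifold without increasing the Lipschitz constant. For the converse, we show that increasing the angle uses up a monotone quantity, and this drives the iterates into the good regions introduced in \cite{FS02}.

Section~\ref{s:not} fixes notation and Section~\ref{s:main} states the results. The example is built in Section~\ref{s:ex} and the convergence theorem is proved in Section~\ref{s:conv}. Section~\ref{s:sp} treats the critical case and Euclidean spaces, and Section~\ref{s:fin} lists what remains open.

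\subsection{Notation and auxiliary results}\label{s:not}
Manifolds are smooth, connected, complete and finite-dimensional; see \cite{dC} for the geometry used. We write $d$ for the distance, $B(p,r)$ and $B[p,r]$ for open and closed balls, $\ell[\xi,a,b]$ for the length of a curve $\xi$ on $[a,b]$, and $P_{\xi,a,b}$ for parallel transport from $\xi(a)$ to $\xi(b)$. Where the covariant derivative of a vector field $X$ is nonsingular, put
\[
V(p):=-\nabla X(p)^{-1}X(p),\qquad N(p):=\exp_pV(p).
\]
Newton's sequence from $q_0$ is $q_{k+1}=N(q_k)$. The following are the hypotheses of \cite[Theorem 3]{BF}, imposed only on $B(p_0,1/L)$ and with no restriction on $\beta L$.

\begin{definition}\label{d:K}
Let $\Omega\subset\M$ be open, and let $X$ be continuous on $\bar\Omega$ and $C^1$ on $\Omega$. Given $\beta,L>0$, we say that $X$ satisfies $\mathbf K(\beta,L)$ at $p_0$ if $B(p_0,1/L)\subset\Omega$, $\nabla X(p_0)$ is nonsingular, $\|V(p_0)\|\le\beta$, and
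\begin{equation}\label{e:lip}
\left\|\nabla X(p_0)^{-1}\left[P_{\xi,b,0}\nabla X(\xi(b))P_{\xi,a,b}-P_{\xi,a,0}\nabla X(\xi(a))\right]\right\|\le L\,\ell[\xi,a,b],\qquad 0\le a\le b,
\end{equation}
for every curve $\xi$ of length less than $1/L$ that starts at $p_0$ and consists of at most three geodesic pieces, all minimizing except possibly the last.
\end{definition}

We use one earlier result, which is part of \cite[Theorem 2]{BF}.

\begin{proposition}\label{p:K}
If $X$ satisfies $\mathbf K(\beta,L)$ at $p_0$ and $2\beta L<1$, then $X$ has exactly one zero $p_*$ in $B(p_0,1/L)$.
\end{proposition}

The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{The optimal robustness radius}\label{s:main}
\begin{definition}
For $0\le\eps<1$, let $\rho_n(\eps)$ be the supremum of the $\rho\in[0,1)$ with the following property. Whenever a vector field on an $n$-dimensional manifold satisfies $\mathbf K(\beta,L)$ at $p_0$ with $1-2\beta L=\eps$, Newton's sequence from every point of $B[p_0,\rho/L]$ is well defined and converges.
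\end{definition}

The bound of \cite{BF} reads $\rho_n(\eps)\ge\eps/4$. Our main result is the following.

\begin{theorem}\label{t:main}
Let $\alpha=\log_4(5/3)$. There are absolute constants $c,C>0$ and $0<\alpha_0<1/2$ such that
\[
c\,\eps^{\alpha_0}\le\rho_n(\eps)\le C\,\eps^{\alpha},\qquad 0\le\eps<1,\quad n\ge4.
\]
The first inequality holds for every $n\ge1$.
\end{theorem}

The second inequality comes from a single vector field on a single manifold.

\begin{theorem}\label{t:ex}
There are a smooth complete metric on $\C^2=\R^4$ and points $p^j,q^j$, $j=0,1,\ldots$, for which $X(z)=iz$ is a Killing field with the following properties.
\begin{itemize}
\item[\bf i)] At every point $\nabla X$ is a positive multiple of an isometry, and $\|\nabla_u\nabla X\|\le\|u\|$ for every tangent vector $u$.
\item[\bf ii)] $X$ satisfies $\mathbf K(\beta_j,L_j)$ at $p^j$, with \eqref{e:lip} valid along all piecewise smooth curves from $p^j$, and
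\[
c\,4^{-j}\le1-2\beta_jL_j\le C\,4^{-j},\qquad L_j\,d(p^j,q^j)\le C\,(3/5)^j.
\]
\item[\bf iii)] Newton's sequence from $q^j$ reaches a cycle of period two. From every point of some neighborhood of $q^j$, it approaches such a cycle.
\end{itemize}
\end{theorem}

The first inequality is contained in the next statement.

\begin{theorem}\label{t:conv}
There are absolute constants $c>0$ and $0<\alpha_0<1/2$ with the following property. Suppose that $X$ satisfies $\mathbf K(\beta,L)$ at $p_0$ and $\eps=1-2\beta L>0$. Then Newton's sequence from any $q_0\in B[p_0,c\,\eps^{\alpha_0}/L]$ is well defined, stays in $B(p_0,1/L)$ and converges to $p_*$.
\end{theorem}

\section{The example}\label{s:ex}
\subsection{The metric and the vector field}
Write $z=(r\cos x\,e^{i\varphi_1},\,r\sin x\,e^{i\varphi_2})$ with $0\le x\le\pi/2$, so that $X=\partial_{\varphi_1}+\partial_{\varphi_2}$. Let
\[
\eta=\cos^2x\,d\varphi_1+\sin^2x\,d\varphi_2,\qquad \zeta=\sin x\cos x\,(d\varphi_2-d\varphi_1).
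\]
The form $\eta$ is smooth on $S^3$, the round metric of $S^3$ is $dx^2+\eta^2+\zeta^2$, and
\[
d\eta=2\,dx\wedge\zeta,\qquad d\zeta=2\cot 2x\;dx\wedge\zeta.
\]
We also use the planar coordinates $y=(y_1,y_2)=r(\cos\vartheta,\sin\vartheta)$, where $\vartheta=4x-\pi\in[-\pi,\pi]$. Euclidean norms in the $y$-plane are written $|\cdot|$.

Put $r_0=128-1/4$ and take three smooth functions as follows:
\begin{itemize}
\item $w_0(r)$ equals $1/2$ near $r=0$ and $128$ for $r\ge r_0$, and $0\le w_0'\le1$;
\item $h(s)$ equals $128$ for $s\le r_0$ and $s+1/8$ for $s\ge128$, and $0\le h'\le1$;
\item $\chi(y)\ge0$ has compact support in $\{y_1<0,\ y_2>128\}$, and $|\nabla\chi|\le1$.
\end{itemize}
The first two exist because $128-1/2<r_0$ and $0<1/8<128-r_0$. The third will be chosen in Section~\ref{s:cyc}. Define
\[
w=w_0(r)+[h(y_1)-128]+\chi(y),\qquad \sigma=\sqrt{2w},\qquad a=(2w_0(r))^{1/4}.
\]
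At each point at most one term of $w$ has nonzero gradient, so $|\nabla w|\le1$. Let $g$ be the metric with orthonormal coframe
\[
\theta^1=\frac{dr}{\sigma},\qquad\theta^2=\frac{ra}{\sigma}\,dx,\qquad\theta^3=r\eta,\qquad\theta^4=\frac ra\,\zeta,
\]
and let $e_1,\ldots,e_4$ be the dual frame. Rotations of $\varphi_1,\varphi_2$ and complex conjugation are isometries. In particular, $X$ is a Killing field.

\begin{proposition}\label{p:met}
The metric $g$ is smooth and complete on $\C^2$. At every point $\nabla X/\sigma$ is an isometry and $\|\nabla_u\nabla X\|\le\|u\|$. Moreover, $V(z)=-z$.
\end{proposition}
\begin{proof}
For $r\le r_0$, and near each point with $x\in\{0,\pi/2\}$, we have $\sigma=a^2$, a function of $r$ alone. There
\[
g=\sigma^{-2}dr^2+r^2\eta^2+r^2\sigma^{-1}(dx^2+\zeta^2).
\]
This is smooth for $r>0$, being a family of Berger spheres, and Euclidean near $r=0$. Thus $g$ is smooth. It is complete because $\|dr\|=\sigma=O(\sqrt r)$ as $r\to\infty$.

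By continuity it suffices to prove the other claims for $r>0$ and $0<x<\pi/2$. Put $\sigma_i=e_i(\sigma)$, $k=\sigma/r$, $\lambda=e_1(\log a)$, $\mu=2\sigma\cot(2x)/(ra)$ and $\theta^{ij}=\theta^i\wedge\theta^j$. Then
\begin{align*}
d\theta^1&=(\sigma_2/\sigma)\,\theta^{12},& d\theta^2&=(k+\lambda-\sigma_1/\sigma)\,\theta^{12},\\
d\theta^3&=k\,\theta^{13}+2k\,\theta^{24},& d\theta^4&=(k-\lambda)\,\theta^{14}+\mu\,\theta^{24}.
\end{align*}
The connection forms, defined by $\nabla e_i=\sum_j\omega_{ij}e_j$, are the unique skew solution of $d\theta^i=\sum_j\omega_{ij}\wedge\theta^j$. Substitution shows that they are
\begin{gather*}
\omega_{12}=(\sigma_2/\sigma)\theta^1+(k+\lambda-\sigma_1/\sigma)\theta^2,\qquad\omega_{13}=k\theta^3,\qquad\omega_{14}=(k-\lambda)\theta^4,\\
\omega_{23}=k\theta^4,\qquad\omega_{24}=k\theta^3+\mu\theta^4,\qquad\omega_{34}=k\theta^2.
\end{gather*}
Since $X=re_3$, for $u=\sum u_ie_i$ we get
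\[
\nabla_uX=\sigma(u_1e_3+u_2e_4-u_3e_1-u_4e_2)=:\sigma Ju.
\]
Here $J$ is an isometry with $J^2=-I$. It follows that $V=-(r/\sigma)e_1=-r\partial_r$, that is, $V(z)=-z$.

Next,
\[
(\nabla_uJ)e_1=(\omega_{14}-\omega_{23})(u)\,e_2+(\omega_{34}-\omega_{12})(u)\,e_4.
\]
The operator $A=\nabla_uJ$ is skew and anticommutes with $J$. In dimension four this forces $A^2=-\|Ae_1\|^2I$. Indeed, $Ae_1=b_2e_2+b_4e_4$ implies $Ae_3=b_4e_2-b_2e_4$, $Ae_2=-b_2e_1-b_4e_3$ and $Ae_4=b_2e_3-b_4e_1$. Hence $\nabla_u\nabla X=d\sigma(u)J+\sigma A$ is a multiple of an isometry, and
\[
\|\nabla_u\nabla X\|^2=(\sigma_1u_1+\sigma_2u_2)^2+\big((\sigma_1-\sigma\lambda)u_2-\sigma_2u_1\big)^2+\sigma^2\lambda^2u_4^2.
\]
For $r\ge r_0$ we have $a=4$, $\lambda=0$, $\sigma_1=\partial_rw$ and $\sigma_2=r^{-1}\partial_\vartheta w$, so the right side is $|\nabla w|^2(u_1^2+u_2^2)$. For $r\le r_0$ we have $\sigma_2=0$ and $2\sigma\lambda=\sigma_1=w_0'$, so it is $(w_0')^2(u_1^2+u_2^2/4+u_4^2/4)$. In both cases it is at most $\|u\|^2$.
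\end{proof}

Thus $N(z)=\exp_z(-z)$ is smooth on all of $\C^2$ and commutes with rotations of $\varphi_1,\varphi_2$. The real plane $\Sigma=\R^2\subset\C^2$ is the fixed set of conjugation, so it is totally geodesic and invariant under $N$. We identify the part of its open first quadrant where $r>r_0$ with $\{|y|>r_0,\ |\vartheta|<\pi\}$. On this set
\begin{equation}\label{e:plane}
g|_\Sigma=\frac{dy_1^2+dy_2^2}{2w(y)},\qquad V(y)=-y.
\end{equation}

\subsection{Instability of the Newton iteration}
On the half-plane $H=\{y_1\ge128\}$ we have $\sigma^2=2y_1+1/4$, and \eqref{e:plane} is the Grushin metric $d\sigma^2+\sigma^{-2}dy_2^2$. For $y\in H$ with $y_2>0$, put
\[
s=\sigma(y),\qquad m=\frac{y_2}{s^2},\qquad\kappa=\frac{y_1}{s^2}=\frac12-\frac1{8s^2}.
\]
The pair $(s,m)$ determines $y$. Along the geodesic $y(\tau)$ with $y(0)=y$ and $y'(0)=-y$, the momentum $y_2'/\sigma^2=-m$ is conserved, and $\sigma''=-(y_2')^2/\sigma^3=-m^2\sigma$. Therefore, while the geodesic stays in $H$,
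\begin{equation}\label{e:geo}
\sigma(y(\tau))=sS(\tau),\qquad y_2(\tau)=ms^2\Big(1-\int_0^\tau S^2\Big),\qquad S(\tau):=\cos m\tau-\kappa\,\frac{\sin m\tau}{m}.
\end{equation}

\begin{lemma}\label{l:back}
Let $y^0\in H$ with $y^0_2>0$. There are points $y^j\in H$, with parameters $(s_j,m_j)$, such that $N(y^{j+1})=y^j$ and
\[
s_j=\Theta(2^j),\qquad 0<m_j=O\big((3/5)^j\big).
\]
\end{lemma}
\begin{proof}
Suppose that $y^j$ is given. Let $\Lambda(m)=\cos m-\sin m/(2m)$ and let $\bar m<\pi/2$ be its first positive zero. On $(0,\bar m)$ we have $0<\Lambda\le1/2$. The equation $sS(1)=s_j$ reads $\Lambda(m)s+\sin m/(8ms)=s_j$. Its larger root $s(m)$ is continuous in $m$, tends to infinity as $m\to\bar m$, and satisfies
\begin{equation}\label{e:root}
2s_j-\frac1{4s_j}\le s(m)\le\frac{s_j}{\Lambda(m)}.
\end{equation}
For the point with parameters $(s(m),m)$, the function $S$ decreases on $[0,1]$ to $S(1)=s_j/s(m)>0$. So the geodesic stays in $H$. Since $S''=-m^2S<0$, we also have $S(\tau)\le1-\kappa\tau$. By \eqref{e:geo}, the endpoint has parameters $(s_j,m_+)$, where
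\begin{equation}\label{e:mult}
m_+=m\,\frac{1-\int_0^1S^2}{S(1)^2}\ \ge\ m\,\frac{\kappa-\kappa^2/3}{(1-\kappa)^2}=\frac53\,m\,\big(1-O(s(m)^{-2})\big).
\end{equation}
Now $m_+\to0$ as $m\to0$, and $m_+\to\infty$ as $m\to\bar m$. Hence some $m$ gives $m_+=m_j$, and this defines $y^{j+1}$.

The left inequality in \eqref{e:root} shows that $s_j/2^j$ is bounded below. The errors in \eqref{e:mult} are then summable, so $m_j=O((3/5)^j)$. Finally, $\Lambda(m)=1/2+O(m^2)$ and the right inequality in \eqref{e:root} show that $s_j/2^j$ is bounded above.
\end{proof}

\subsection{The cycle}\label{s:cyc}
\begin{lemma}\label{l:cyc}
One can choose $\chi$ and $y^0\in H$, with $y^0_2>0$, so that $z^*=N(y^0)$ is nonzero, $N(z^*)=-z^*$ and $N(-z^*)=z^*$. Moreover, Newton's sequence from any point near $z^*$ approaches a rotated copy of this cycle.
\end{lemma}
\begin{proof}
Let $T$ be a large constant and let $y^0$ have parameters $s=T$, $m=\pi$. Consider first the geodesic of the metric $|dy|^2/(2h(y_1))$ with $y(0)=y^0$ and $y'(0)=-y^0$. Conservation of momentum and of speed give
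\[
y_2'=-\pi\sigma^2,\qquad (y_1')^2=\sigma^2\big(\kappa^2T^2+\pi^2(T^2-\sigma^2)\big),
\]
where $\sigma^2=2h(y_1)\ge16^2$ and $\kappa\ge1/4$. Hence $y_1'\le-4T$ and $\sigma\le T$ for all $\tau\ge0$. Since $S(1/2)<0$, the geodesic leaves $H$ before $\tau=1/2$, and afterwards $\sigma\le17$. For large $T$, its endpoint $y^*=y(1)$ therefore satisfies
\[
y_1^*\le-T,\qquad y_2^*\ge\pi T^2-\pi(T^2/2+17^2)\ge T^2,
\]
and $y_2\ge y_2^*$ along the whole arc. So this arc is a geodesic of $g$, provided that $\chi$ is supported in $\{y_2<y_2^*\}$. Let $z^*\in\Sigma$ be the point with coordinates $y^*$, and put $r^*=|y^*|$.

Take orthonormal linear coordinates $(\tilde y_1,\tilde y_2)$ in which $y^*=(r^*,0)$. Fix smooth functions $\psi_1,\psi_2:\R\to[0,1]$, where $\psi_1$ is supported in $[1/10,9/10]$ and equals $1$ on $[1/8,7/8]$, and $\psi_2$ is supported in $[-1,1]$ and equals $1$ near $0$. Set
\[
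\chi=\psi_1(\tilde y_1/r^*)\left[A\,\psi_2\big(\tilde y_2/\sqrt T\big)+B\,\tilde y_2^{\,2}\,\psi_2(\tilde y_2/\iota)\right],\qquad 0\le A\le1920,\quad B\ge0,\quad 0<\iota<1.
\]
The support is within distance $\sqrt T$ of the segment $[y^*/10,\,9y^*/10]$, so it lies in $\{y_1<0,\ 128<y_2<y_2^*\}$ for large $T$. Also $|\nabla\chi|\le C/\sqrt T+CB\iota$. Thus, with $T$ fixed and large, $\chi$ is admissible for every $A$ and $B$ once $\iota$ is small enough.

On the radial segment from $0$ to $z^*$ we have $\sigma_2=0$, so $\nabla_{e_1}e_1=0$. The metric is Euclidean near $0$ and $z\mapsto-z$ is an isometry. Hence the segment from $z^*$ to $-z^*$ is a geodesic. Its length is $2l(A)$, where $l(A)=\int_0^{r^*}dr/\sigma$ does not depend on $B$ or $\iota$. We have $l(0)\ge r^*/16$. For $A=1920$ we have $\sigma=64$ wherever $\psi_1=1$, so
\[
l(1920)\le128+r^*\Big(\frac14\cdot\frac1{16}+\frac34\cdot\frac1{64}\Big)<\frac{r^*}{32}.
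\]
Choose $A$ with $l(A)=r^*/32$. Since $\|V(z^*)\|=r^*/16$, we get $N(z^*)=-z^*$, and by symmetry $N(-z^*)=z^*$.

It remains to choose $B$. Near $z^*$ the metric \eqref{e:plane} is constant, so $\nabla V=-I$ on $T_{z^*}\Sigma$. Therefore the differential of $N|_\Sigma$ at $z^*$ sends $u$ to $Y(1)$, where $Y$ is the Jacobi field along $\tau\mapsto\exp_{z^*}\tau V(z^*)$ with $Y(0)=u$ and $Y'(0)=-u$. For tangential $u$ this gives $0$. For normal $u$ it is governed by the scalar equation
\[
Y''+(r^*/16)^2\,\mathcal K\,Y=0,\qquad Y(0)=1,\quad Y'(0)=-1,
\]
where $\mathcal K$ is the Gauss curvature of $\Sigma$. For \eqref{e:plane} we have $\mathcal K=\partial_1^2w+\partial_2^2w-|\nabla w|^2/w$. So the term containing $B$ adds $2B\psi_1$ to $\mathcal K$ on each half of the geodesic, independently of $\iota$. By Sturm comparison, the number of zeros of $Y$ in $(0,1]$ tends to infinity with $B$. The zeros are simple, so this number would be constant in $B$ if $Y(1)$ never vanished. Choose $B$ with $Y(1)=0$, and then choose $\iota$.

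Now $z^*$ is a fixed point of $-N|_\Sigma$ with zero differential, so it attracts a neighborhood in $\Sigma$. Every point of $\C^2$ near $z^*$ is a rotation of a point of that neighborhood, and $N$ commutes with rotations. This proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{t:ex}}
Fix $\chi$ and $y^0$ as in Lemma~\ref{l:cyc}, and take $y^j$ from Lemma~\ref{l:back}. Item {\bf i} is contained in Proposition~\ref{p:met}. Put
\[
q^j=y^j,\qquad p^j=(y_1^j,0),\qquad L_j=1/s_j,\qquad\beta_j=y_1^j/s_j.
\]
Then $\|V(p^j)\|=\beta_j$ and $\|\nabla X(p^j)^{-1}\|=L_j$. Integrating $\|\nabla_u\nabla X\|\le\|u\|$ gives \eqref{e:lip} along every piecewise smooth curve. Also $1-2\beta_jL_j=1/(4s_j^2)$. The vertical segment from $p^j$ to $q^j$ has length $y_2^j/s_j$, so $L_jd(p^j,q^j)\le m_j$. Item {\bf ii} now follows from Lemma~\ref{l:back}. Finally, $N^{j+1}(q^j)=z^*$ and $N$ is continuous, so Lemma~\ref{l:cyc} gives item {\bf iii}. \qed

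\section{The convergence theorem}\label{s:conv}
In this section the hypotheses of Theorem~\ref{t:conv} are in force. After multiplying the metric by $L^2$, we may assume that $L=1$. On $\mathcal B=B(p_0,1)$ define
\[
t(p)=1-d(p_0,p),\qquad\Delta(p)=\tfrac12t(p)^2-t(p)\|V(p)\|,\qquad\Gamma=\eps/2.
\]
Then $\Delta(p_0)\ge\Gamma$. We write $\hat V=V/\|V\|$, and a prime denotes the covariant derivative along a curve.

\subsection{Relationship between the distance and the Newton direction}
\begin{lemma}\label{l:V}
The derivative $\nabla X$ is nonsingular on $\mathcal B$. Along any geodesic $\xi$ in $\mathcal B$, the field $V$ is locally Lipschitz and, almost everywhere,
\begin{equation}\label{e:V}
V'=-\xi'+\frac{\|\xi'\|\,\|V\|}{t}\,Z,\qquad\|Z\|\le1.
\end{equation}
Wherever $0<\|V\|\le t$, we also have, almost everywhere,
\begin{equation}\label{e:D}
\Delta'\ge-t\big(\|\xi'\|-\langle\xi',\hat V\rangle\big)+\tfrac12\|\xi'\|\,\|V\|\,\|Z-\hat V\|^2.
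\end{equation}
Finally, if $d(p,q)<t(q)$, then
\begin{equation}\label{e:gr}
\|V(p)\|\le\frac{\|V(q)\|+d(p,q)}{1-d(p,q)/t(q)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $P$ be parallel transport along a minimizing geodesic from $p_0$ to $p\in\mathcal B$. By \eqref{e:lip} and Banach's lemma, $\nabla X(p)$ is nonsingular and $\|\nabla X(p)^{-1}P\nabla X(p_0)\|\le1/t(p)$. Take $p=\xi(s)$, extend this geodesic by a short piece of $\xi$ in either direction, and apply \eqref{e:lip} again. If $A(s)$ is the matrix of $\nabla X$ in a parallel frame along $\xi$, we obtain
\[
\|A(s)^{-1}(A(s+\tau)-A(s))\|\le|\tau|\,\|\xi'\|/t(\xi(s))
\]
for small $\tau$. Differentiating $AV=-X$ gives $V'=-\xi'-A^{-1}A'V$, which proves \eqref{e:V}.

For \eqref{e:D}, use $\Delta'=(t-\|V\|)t'-t\langle V',\hat V\rangle$, together with $t'\ge-\|\xi'\|$ and $1-\langle Z,\hat V\rangle\ge\|Z-\hat V\|^2/2$. Along a unit speed geodesic from $q$ we have $t\ge t(q)-s$, so \eqref{e:V} gives $\big((t(q)-s)\|V\|\big)'\le t(q)$. Integration yields \eqref{e:gr}.
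\end{proof}

Let $q\in\mathcal B$ with $0<v:=\|V(q)\|<t(q)$. Let $\gamma:[0,v]\to\mathcal B$ be the unit speed geodesic of the Newton step from $q$, and put $u=\gamma'$. Along $\gamma$ define
\[
\bar t=t(q)-s\le t,\qquad E=V-(v-s)u,\qquad W=v-s+\|E\|\ge\|V\|,\qquad F=\tfrac12\bar t^{\,2}-\bar t\,W.
\]
By \eqref{e:V} we have $\|E'\|\le\|V\|/t$. Consequently,
\begin{equation}\label{e:F}
F'\ge(W-\|V\|)+\|V\|(1-\bar t/t)\ge0,\qquad F(0)=\Delta(q),\qquad W(v)=\|V(N(q))\|.
\end{equation}
The next lemma is the invariance of the good regions of \cite{FS02,BF}, in our notation.

\begin{lemma}\label{l:good}
If $\Delta(q)>0$, then $t(N(q))\ge t(q)/2$ and $\Delta(N(q))\ge\Delta(q)$. Newton's sequence from $q$ stays in $\mathcal B$ and converges to $p_*$.
\end{lemma}
\begin{proof}
We may assume $0<v<t(q)/2$. Since $F(v)\ge F(0)>0$, we have $\|V(N(q))\|<\bar t(v)/2$. As $t(N(q))\ge\bar t(v)>t(q)/2$, this gives $\Delta(N(q))\ge F(v)\ge\Delta(q)$. The inequality $F(v)\ge F(0)$ also gives $\|V(N(q))\|\le v^2/(2(t(q)-v))\le v/2$. So the iterates converge, and they satisfy $t\ge\sqrt{2\Delta(q)}$. The limit is a zero in $\mathcal B$, and it is $p_*$ by Proposition~\ref{p:K}.
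\end{proof}

\subsection{Critical steps}
Let $\delta\le200^{-2}$ be a sufficiently small positive absolute constant. The constants $c,C$ in the next three results do not depend on $\delta$. Call the step from $q$ \emph{critical} if
\[
-\delta\,t(q)^2\le\Delta(q)\le0,\qquad\Delta(N(q))\le0.
\]
The first condition says that $1/2\le v/t(q)\le1/2+\delta$, so $N(q)\in\mathcal B$. We use only \eqref{e:V} and the fact that $t$ is $1$-Lipschitz. Both are preserved when distances and $t$ are multiplied by one constant, and $\Delta$ and $\Gamma$ by its square. Throughout this subsection the step from $q$ is critical and normalized so that $t(q)=1$. Put $\phi=\|u-\hat V\|$ along $\gamma$, so that $\phi(0)=0$.

\begin{lemma}\label{l:coer}
Along $\gamma$ we have $t=\bar t+O(\sqrt\delta)$, $\|V\|=\bar t/2+O(\sqrt\delta)$ and $|\phi'|\le C$. For every $s_0\in[0,v]$,
\begin{equation}\label{e:coer}
c\int_{s_0}^v(\phi^2+\phi'^2)\,ds\le\Delta(N(q))-\Delta(\gamma(s_0))+C\phi(s_0)^2.
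\end{equation}
\end{lemma}
\begin{proof}
From $\Delta(N(q))\le0$ we get $W(v)\ge\bar t(v)/2$, that is, $F(v)\le0$. By \eqref{e:F}, $-\delta\le F\le0$, so $W=\bar t/2+O(\delta)$. The nonnegative function $(W-\|V\|)+\|V\|(1-\bar t/t)$ has integral at most $\delta$ and Lipschitz constant at most $C$. It is therefore $O(\sqrt\delta)$, which gives the first two claims.

Let $\mu=\|Z-\hat V\|\le2$. Projecting \eqref{e:V} orthogonally to $\hat V$ gives
\begin{equation}\label{e:phi}
|\phi'|\le\|\hat V'\|\le\frac{\phi}{\|V\|}+\frac\mu t\le\big(1+O(\sqrt\delta)\big)\frac{2\phi+\mu}{\bar t}\le C.
\end{equation}
Hence $(\bar t^{\,2}\phi)'\le O(\sqrt\delta)\,\bar t^{\,2}\phi+(1+O(\sqrt\delta))\,\bar t\mu$. Put $M=\int_{s_0}^v\bar t\mu^2$. The Gronwall and Cauchy--Schwarz inequalities yield
\[
\bar t^{\,2}\phi\le\big(1+O(\sqrt\delta)\big)\Big(\phi(s_0)+\sqrt{M(1-\bar t^{\,2})/2}\Big)\qquad\text{on }[s_0,v].
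\]
Since $\int_{1/2}^1(1-\tau^2)/(2\tau^3)\,d\tau=\frac34-\frac12\log2<0.41$, for small $\delta$ we obtain
\begin{equation}\label{e:hardy}
\int_{s_0}^v\bar t\phi^2\le0.45\,M+C\phi(s_0)^2.
\end{equation}
Inequality \eqref{e:D} reads $\Delta'\ge\|V\|\mu^2/2-t\phi^2/2$. Therefore
\[
\Delta(N(q))-\Delta(\gamma(s_0))\ge\Big(\frac14-\frac{0.45}2-O(\sqrt\delta)\Big)M-C\phi(s_0)^2\ge\frac M{50}-C\phi(s_0)^2.
\]
By \eqref{e:phi} and \eqref{e:hardy}, the integral in \eqref{e:coer} is at most $C(M+\phi(s_0)^2)$. This proves \eqref{e:coer}.
\end{proof}

The following comparison between $\gamma$ and nearby points needs no bound on the curvature or the injectivity radius.

\begin{lemma}\label{l:tube}
Let $0<s_1\le v$, and let $r:[0,s_1]\to[0,1/100]$ be $C^1$ and positive on $[0,s_1)$. Put $G(s)=\max\{\Delta(p):d(p,\gamma(s))\le r(s)\}$. Then
\[
G(s_1)\ge G(0)-\int_0^{s_1}\max\{0,\ \phi-r'-r/2\}^2\,ds.
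\]
\end{lemma}
\begin{proof}
For small $\delta$, Lemma~\ref{l:coer}, \eqref{e:gr} and \eqref{e:V} show that every $p\in B[\gamma(s),1/100]$ satisfies
\[
t(p)\le1.02,\qquad\|V(p)\|\le0.6\,t(p),\qquad\|V(p)\|\ge0.9\,\|V(\gamma(s))\|.
\]
Also $\|V(\gamma(s))\|\le0.51$. The function $G$ is continuous, because the balls vary continuously in the Hausdorff distance. So it suffices to show that its lower right Dini derivative at $s<s_1$ is at least $-\lambda^2$ whenever $\lambda>\max\{0,\phi-r'-r/2\}$.

Let $p$ attain $G(s)$. If $d(p,\gamma(s))<r(s)$, then $p$ remains admissible for a short time and the Dini derivative is nonnegative. Otherwise take a minimizing unit speed geodesic from $p$ to $\gamma(s)$, with initial and final velocities $\nu_0,\nu_1$. Integrating \eqref{e:V} along it gives
\[
\langle V(\gamma(s)),\nu_1\rangle-\langle V(p),\nu_0\rangle\le-0.4\,r(s).
\]
Put $b=V(p)/\|V(\gamma(s))\|+\lambda\nu_0$ and $p_\tau=\exp_p\tau b$. By the first variation formula, the upper right derivative of $d(p_\tau,\gamma(s+\tau))$ at $\tau=0$ is at most
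\[
\langle u,\nu_1\rangle-\langle b,\nu_0\rangle\le\phi-\frac{0.4}{0.51}\,r-\lambda<r'.
\]
Thus $G(s+\tau)\ge\Delta(p_\tau)$ for small $\tau>0$. For vectors $b_0\ne0$ and $b_1$ we have $\|b_0+b_1\|\le\|b_0\|+\langle b_1,b_0\rangle/\|b_0\|+\|b_1\|^2/(2\|b_0\|)$. This gives $\|b\|-\langle b,\hat V(p)\rangle\le\lambda^2/1.8$. By \eqref{e:D}, the lower right derivative of $\Delta(p_\tau)$ at $0$ is at least $-1.02\lambda^2/1.8\ge-\lambda^2$.
\end{proof}

Let $K=\{p\in\mathcal B:\Delta(p)\ge\Gamma\}$. This set is compact and contains $p_0$, and $q\notin K$.

\begin{corollary}\label{c:step}
If $d_q:=d(q,K)\le1/200$, then
\begin{align}
d(N(q),K)&\le e^{-1/4}d_q+\Big(\int_0^v\phi^2\Big)^{1/2},\label{e:a}\\
\Gamma-\Delta(\gamma(s))&\le\frac{2d_q^2}{s}+2\int_0^s\phi^2,\qquad0<s\le v.\label{e:b}
\end{align}
\end{corollary}
\begin{proof}
Apply Lemma~\ref{l:tube} with $r(0)=d_q$, so that $G(0)\ge\Gamma$. For \eqref{e:a}, let $r$ solve $r'=\phi-r/2$ on $[0,v]$. By \eqref{e:coer}, $\int_0^v\phi^2\le C\delta$, so $r\le1/100$. Then $G(v)\ge\Gamma$, which means $d(N(q),K)\le r(v)$. As $1/2\le v\le1$, this gives \eqref{e:a}. For \eqref{e:b}, take $r(\tau)=d_q(1-\tau/s)$ on $[0,s]$, for which $G(s)=\Delta(\gamma(s))$.
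\end{proof}

\subsection{Proof of Theorem~\ref{t:conv}}
Let $d(p_0,q_0)\le\rho$, where $\rho>0$ is below a small absolute constant. Suppose that the conclusion fails for $q_0$. We show that
\begin{equation}\label{e:goal}
\Gamma\le C\rho^{2+b}
\end{equation}
for an absolute $b>0$. The theorem then follows with $\alpha_0=1/(2+b)$. By Lemma~\ref{l:good}, $\Delta(q_k)\le0$ as long as the iterates remain in $\mathcal B$. Put $d_k=d(q_k,K)$ and $D_k=\Gamma-\Delta(q_k)\ge\Gamma$.

Consider the first step. By \eqref{e:gr}, $\Delta(q_0)\ge-C\rho$, so this step is critical. Also $d_0\le\rho$, and normalizing $t(q_0)=1$ changes lengths by a factor of at most $2$. Let $\Phi(s)=\max_{[0,s]}\phi$. Since $\Delta(q_1)\le\Gamma$, inequalities \eqref{e:coer} and \eqref{e:b} give
\[
\int_s^v\phi'^2\le C\big(\rho^2/s+\Phi(s)^2\big).
\]
By the Cauchy--Schwarz inequality,
\[
\Phi(\min\{2s,v\})\le(1+C\sqrt s)\,\Phi(s)+C\rho.
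\]
Start from $\Phi(\rho)\le C\rho$ and apply this with $s=\rho,2\rho,4\rho,\ldots$ The product of the factors $1+C\sqrt s$ is bounded, so $\Phi(v)\le C\rho\log(1/\rho)$. Corollary~\ref{c:step} now gives
\begin{equation}\label{e:first}
d_1^2+D_1\le C\rho^2\log^2(1/\rho).
\end{equation}

Now let $k\ge1$ and suppose that $d_k^2+D_k\le\delta\,t(q_k)^2$. Then the step from $q_k$ is critical and Corollary~\ref{c:step} applies. After normalization, \eqref{e:coer} gives $\int_0^v\phi^2\le C(D_k-D_{k+1})$, and in particular $D_{k+1}\le D_k$. Since $e^{-1/2}<3/4$, there is an absolute $C_0$ such that
\[
d_{k+1}^2\le\tfrac34d_k^2+C_0(D_k-D_{k+1}),\qquad D_{k+1}\le C_0\big(d_k^2+D_k-D_{k+1}\big).
\]
These inequalities are homogeneous, so they also hold without normalization. For $\mathcal E_k=d_k^2+(C_0+1)D_k$ they imply
\[
\mathcal E_k-\mathcal E_{k+1}\ge\tfrac14d_k^2+(D_k-D_{k+1})\ge c\,\mathcal E_{k+1}.
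\]
Thus $\mathcal E_{k+1}\le9^{-b}\mathcal E_k$ for an absolute $b>0$. Moreover, $t(q_{k+1})\ge t(q_k)/3$ and $t(q_1)\ge1/3$.

Let $k_*$ be the largest integer with $\mathcal E_1\le\delta\,9^{-k_*}$. By \eqref{e:first}, $k_*\ge1$ for small $\rho$. By induction, $\mathcal E_k\le\mathcal E_1\le\delta\,9^{-k}\le\delta\,t(q_k)^2$ for $1\le k\le k_*$, so the previous paragraph applies to all these steps. Hence
\[
\Gamma\le\mathcal E_{k_*+1}\le9^{-bk_*}\mathcal E_1\le C\,\mathcal E_1^{1+b}.
\]
Together with \eqref{e:first}, this proves \eqref{e:goal}. \qed

\subsection{Proof of Theorem~\ref{t:main}}
The first inequality follows from Theorem~\ref{t:conv}. For the second, let $n=4$ and $\eps_j=1-2\beta_jL_j$. Whenever $\eps_j\ge\eps$, the field of Theorem~\ref{t:ex} satisfies $\mathbf K((1-\eps)/(2L_j),L_j)$ at $p^j$. Therefore
\[
\rho_4(\eps)\le C(3/5)^j=C\,(4^{-j})^\alpha.
\]
If $\eps=0$, let $j\to\infty$. If $0<\eps\le\eps_0$, take the largest such $j$. Then $c\,4^{-j-1}\le\eps_{j+1}<\eps$, which gives the bound. For $\eps>\eps_0$, use $\rho_4\le1$.

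For $n>4$, take the product with Euclidean $\R^{n-4}$ and the vector field $(z,z')\mapsto(iz,z')$. The second factor contributes nothing to \eqref{e:lip}, and $z'=0$ is invariant under Newton's iteration. So the same points give the same bound. \qed

\section{Special cases}\label{s:sp}
\subsection{Under the critical condition}
Newton's method converges from $p_0$ even when $2\beta L=1$. In this case robustness fails completely.

\begin{corollary}
Let $n\ge4$ and $\rho>0$. There are a complete $n$-manifold, a smooth vector field $X$ and a point $p_0$ such that $f(t)=(1-t)^2/2$ is a majorant function for $X$ at $p_0$, in the sense that $\mathbf K(1/2,1)$ holds with \eqref{e:lip} valid along all piecewise smooth curves, while Newton's method fails to converge from a nonempty open subset of $B(p_0,\rho)$.
\end{corollary}
\begin{proof}
In Theorem~\ref{t:ex}, take $j$ large and multiply the metric by $L_j^2$. This changes neither the connection nor $N$. For $n>4$, take the product as above.
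\end{proof}

So the assumption in \cite[Theorem 1]{BF} that the majorant takes a negative value cannot be dropped if a positive radius depending only on the majorant is wanted. Likewise, Theorem~\ref{t:main} shows that $\Gamma/2$ cannot be replaced there by $c\,\Gamma^{\alpha'}$ with $\alpha'<\alpha$, even for quadratic majorants with $L=1$.

\subsection{In Euclidean spaces}
No example with power decay exists in Euclidean space.

\begin{proposition}
Let $\M=\R^n$ with the Euclidean metric, let $X$ satisfy $\mathbf K(\beta,L)$ at $p_0$, and let $\eps=1-2\beta L>0$. Put $k_*=\lceil\log_2(1/\eps)\rceil$. Then Newton's method converges to $p_*$ from every $q_0$ with $L\|q_0-p_0\|\le1/(10+6k_*)$.
\end{proposition}
\begin{proof}
Take $L=1$ and let $\{p_k\}$ be Newton's sequence from $p_0$. By Lemma~\ref{l:good}, $\Delta(p_k)\ge\eps/2$ and $t(p_k)\ge2^{-k}$. Put $a_k=2^k\|q_k-p_k\|$. If $a_k\le1/10$, then \eqref{e:gr} shows that, on the segment from $p_k$ to $q_k$,
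\[
\frac{\|V\|}{t}\le\frac{1/2+a_k}{(1-a_k)^2}\le\frac12+3a_k.
\]
Here $N(p)=p+V(p)$, so \eqref{e:V} gives $a_{k+1}\le a_k(1+6a_k)$. By induction, $a_k\le1/(10+6(k_*-k))$ for $k\le k_*$. Hence $\|q_{k_*}-p_{k_*}\|\le\eps/10$. On the segment joining these two points $\|V\|\le t$, so \eqref{e:V} gives $|\Delta'|\le2t\le2$ at unit speed. Thus $\Delta(q_{k_*})\ge\eps/2-\eps/5>0$, and Lemma~\ref{l:good} applies.
\end{proof}

\section{Final remark}\label{s:fin}
The two exponents in Theorem~\ref{t:main} do not match. We have not computed $\alpha_0$, and we do not claim that $\log_4(5/3)$ is optimal. The example has dimension four and a skew derivative, so it leaves open whether the radius must collapse in dimensions two and three, or for gradient fields. Theorem~\ref{t:conv} is proved only for the quadratic majorant. The best radius under Smale's condition, or for self-concordant functions, is not determined here.

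\end{document}
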